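# Outliers with Opposing Signals Drive SGD to Sharpness of Order $1/\eta$ at Every Small Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosenfeld and Risteski proved that, in a two-layer linear network, an opposing signal of strength $\alpha$ makes the sharpness under gradient flow fall and then rise to at least $\frac58\alpha\|\beta\|$, where $\beta$ is the true signal. This level does not depend on the step size $\eta$, on how rare the outliers are, or on their labels. We show that under minibatch SGD the outliers cause a second and much larger rise.

We determine the sharpness curve of small-step SGD for width-one linear networks of any depth on general regression data. For a fixed distribution, the sharpness reaches order $1/\eta$ in polynomially many steps if and only if the data contain exactly balanced opposing signals. Under a fourth-moment condition it then settles at $\frac2\eta\cdot\frac{B}{B+B_c}$, where $B$ is the batch size and $B_c$ is explicit. The exponent four is sharp: beyond that threshold, nondegenerate noise produces a loss spike, although SGD is still stable in mean square.

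## 1 Introduction

When a network is trained with step size $\eta$, its sharpness (the norm of the loss Hessian) tends to climb to a level proportional to $1/\eta$. For full-batch gradient descent this level is $2/\eta$, and smaller batches lower it (Jastrzębski et al., 2020; Cohen et al., 2021). General theories of training at this level take the climb as an assumption (Damian et al., 2023).

Rosenfeld and Risteski (2023) proposed a cause: small groups of outliers that share a large feature and pull its weight in opposite directions. They analyzed a two-layer linear network in which a fraction $p$ of the data carries such a feature, with second moment $\alpha$. Their Theorems 3.1 and 3.2 show that under gradient flow the sharpness first decreases and then grows to at least $\frac58\alpha\|\beta\|$.

This leaves two gaps. First, the flow ends at sharpness $\alpha\|\beta\|$, so for small $\eta$ it never approaches $2/\eta$. Second, the opposition plays no role. Removing the outlier feature from the labels changes the population loss by a constant and leaves the flow untouched.

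Both gaps close once gradients are sampled. In the same model, let $\eta$ and $p$ tend to zero at any relative rate, with a fixed mean number $pB$ of outliers per batch. We prove that the sharpness of SGD settles at the positive root $\lambda$ of

$$
\frac{p\,\lambda^2}{\alpha\|\beta\|^2}+\frac{\eta\lambda}{2}\Big(1+\frac{\alpha}{pB\|\beta\|^2}\Big)=1. \tag{1}
$$

Rarer outliers therefore produce more sharpening, up to a constant fraction of $2/\eta$. If the outlier feature is removed from the labels, the sharpness stays at $\alpha\|\beta\|$.

**Summary of contributions.** Theorem 1 gives the exact constants in the gradient flow result, at every depth and covariance. It is close to known results and serves as a baseline. Theorem 2, our main result, gives the sharpness of SGD from the end of that phase up to order $1/\eta$. Theorem 3 identifies the distributions for which this order is reached. Corollary 4 evaluates the formulas for the outlier model, including a partially useful signal, which the original analysis leaves out. Theorem 5 shows that our fourth-moment condition cannot be relaxed to a lower moment.

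## 2 Characterizing Opposing Signals by Their Gradient Noise

Consider regression data $(\bar x,y)$ with $H=\mathbb E\bar x\bar x^\top\succ0$. Let $v_*\ne0$ be the best linear predictor and $r=y-v_*^\top\bar x$ its residual. On a batch of $B$ independent samples, the gradient of the square loss at a predictor $v$ is $A(v-v_*)-\zeta$, where

$$
A=\frac1B\sum_i\bar x_i\bar x_i^\top,\qquad \zeta=\frac1B\sum_i r_i\bar x_i,\qquad \mathbb EA=H,\quad\mathbb E\zeta=0 .
$$

The total noise at the optimum, and its part along the signal, are

$$
\sigma^2=\mathbb E\|\zeta\|^2,\qquad \tau^2=\mathbb E(v_*^\top\zeta)^2 .
$$

We say that the data have **exactly balanced opposing signals** if $\sigma>0$ and $\tau=0$. The condition $\tau=0$ says that the best predictor outputs zero on every point that it does not fit. The gradients of those points cancel on average, although they do not all vanish.

**Further statistics.** Put $h=v_*^\top Hv_*$. The relative curvature of a batch along the signal is $\chi=v_*^\top Av_*/h$. It has mean one, and we write $m_2=\mathbb E\chi^2$.

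Let $P=I-v_*v_*^\top H/h$, the $H$-orthogonal projection that removes $v_*$. Let $J$ be the restriction of $PH$ to the range of $P$. It is self-adjoint and positive definite in the $H$-inner product. Define

$$
\xi=P^\top(\zeta-Av_*),\qquad \Gamma=\int_0^\infty\mathbb E\big[(e^{-tJ}P\zeta)(e^{-tJ}P\zeta)^\top\big]dt,\qquad \vartheta=\mathbb E[\xi^\top\Gamma\xi].
$$

Note that $\mathbb E\xi=0$. The matrix $\eta\Gamma$ will describe the fluctuations of the first layer, and $\vartheta$ measures the noise that they pass to the later layers.

## 3 Understanding Sharpening Under SGD

### 3.1 Intuition for Why Sampling Restarts Sharpening

This subsection is heuristic. Take the network $c\,(b^\top x+wx_o)$, where $x_o$ is the opposing signal. Gradient flow sends $w$ to zero and stops. A minibatch, however, usually favors one of the two groups, so under SGD the weight $w$ keeps fluctuating.

The term $\frac\alpha2c^2w^2$ in the loss then acts as weight decay on $c$ alone. To preserve the fit $cb=\beta$, the vector $b$ grows, and so does the curvature $\|b\|^2$ in the direction of $c$. Growth stops only when the gradient of $c$ is as noisy as that of the first layer. When $\tau=0$, this requires curvature of order $1/\eta$.

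### 3.2 Theoretical Analysis at Any Depth

**Model.** Our theorems concern the general data of Section 2. The main example is the *outlier model*, with $\bar x=(x,x_o)$, $\mathbb Exx^\top=\Sigma\succ0$ and $\beta\neq0$:

$$
y=\beta^\top x+|x_o|,\qquad x_o=\pm\sqrt{\alpha/p}\ \text{ with probability }\ p(1\pm\mu)/2,\qquad x_o=0\ \text{ otherwise}.
$$

The imbalance $\mu\in[0,1)$ makes the signal partially useful. We call the outliers *independent* if $x$ is centered and independent of $x_o$, and *pure* if $x=0$ whenever $x_o\ne0$. In both cases $H=\operatorname{diag}(\Sigma,\alpha)$ and $v_*=(\beta,\mu)$. We assume that $x$ has finite moments of all orders.

For $\Sigma=I$ and $\mu=0$, both cases give the population loss of Rosenfeld and Risteski. Their outlier feature is a multiple of one fixed vector, so we record it as a scalar.

**Setup.** The network has depth $D\ge2$. With $k=D-1$, it is $f_\theta(\bar x)=c_1\cdots c_k\,u^\top\bar x$. We write $L(\theta)=\frac12\mathbb E(f_\theta(\bar x)-y)^2$ and $\lambda(\theta)=\|\nabla^2L(\theta)\|_2$. SGD draws a fresh batch at every step, starting from $c_i=1$ and $\|u\|=1$. In the outlier model $u=(b,w)$, and we take $b_0\neq0$ and $w_0>0$. This includes the initialization used in the original proofs.

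Limits are taken as $\eta\to0$ unless stated otherwise, and "w.h.p." means with probability tending to one. We assume:

- **(A1)** $H$, $v_*$, $D$ and the initialization are fixed, and gradient flow converges to a global minimizer.
- **(A2)** The rest of the data law and $B$ may vary with $\eta$, provided every moment of $\|A\|$, $\|\zeta\|$ and $|v_*^\top\zeta|/\tau$ stays bounded (with $0/0=0$).

A fixed batch size and a fixed law with finite moments satisfy (A2). At a global minimizer with all $c_i^2=z$, the sharpness is

$$
\Lambda(z)=\lambda_{\max}\Big(z^kH+\frac kz\,H^{1/2}v_*v_*^\top H^{1/2}\Big)=\frac{kh}{z}+O(z^k).
$$

Gradient flow ends at $z_0=\|v_*\|^{2/D}$. Let $n_0=\lceil\eta^{-1}\log^2(1/\eta)\rceil$.

**Results.** We begin with the phase covered by the original theorems.

**Theorem 1 (Initial decrease and first rise).**

*(a) In the outlier model, gradient flow converges to a global minimizer. For $\mu=0$, its sharpness is at least $\alpha$ initially and is $\alpha(\|b_0\|^{2k}+o(1))$ at time $\alpha^{-1/2}$, as $\alpha\to\infty$. Whenever $\mu=0$ and $\alpha\ge D\|\Sigma\|$, the limiting sharpness is exactly $\alpha\|\beta\|^{2-2/D}$.*

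*(b) Under (A1) and (A2), w.h.p. the iterate $\theta_n$ is within $o(1)$ of the flow at time $\eta n$ for all $n\le n_0$. If $\sigma=0$, or if full-batch gradients are used, this holds for all $n$.*

For $D=2$, this replaces $5/8$ by $1$. To describe what follows when $\sigma>0$, define

$$
S(z)=\frac{\eta kh}{z},\qquad F(z)=\sigma^2-\frac{\tau^2z^{-D}+\vartheta\eta/z}{1-m_2S(z)/2},\qquad S_*=\frac{2}{m_2+2\vartheta/(kh\sigma^2)} .
$$

Let $\bar z(n)$ solve the following equation in the region $m_2S<2$:

$$
\frac{d}{dn}\Big(\frac{\|v_*\|^2}{\bar z^{\,k}}-\bar z\Big)=\eta^2\bar z^{\,k}F(\bar z),\qquad \bar z(0)=z_0. \tag{2}
$$

The solution moves monotonically toward the positive root $z_*$ of

$$
(\tau/\sigma)^2z^{-D}+S(z)/S_*=1, \tag{3}
$$

on the time scale $N_*=\eta^{-2}z_*^{-2k}$.

**Theorem 2 (The sharpness curve of SGD).** *Assume (A1) and (A2), with $\sigma$ bounded away from zero. Fix $T,\kappa>0$. Let $N\le TN_*$ be such that*

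$$
\mathbb E(1-S\chi)^4\le1-\kappa S\qquad\text{for } S=S(\bar z(n)),\ 0\le n\le N. \tag{4}
$$

*Then w.h.p., uniformly over $n_0\le n\le N$,*

$$
\lambda(\theta_n)=(1+o(1))\,\Lambda(\bar z(n)),\qquad L(\theta_n)=\min L+o(1).
$$

Condition (4) concerns only the data and the deterministic curve (2). For a fixed law, it asks that $S$ stay a fixed distance below $S_4$, the unique positive root of $\mathbb E(1-S\chi)^4=1$.

We say that the sharpness *settles at* $\lambda_*$ if, for every $\delta>0$, there is a $T_0$ with the following property. For each $T>T_0$, w.h.p. $|\lambda(\theta_n)/\lambda_*-1|\le\delta$ for all $n\in[T_0N_*,TN_*]$.

**Theorem 3 (Progressive sharpening to order $1/\eta$).** *Assume (A1) and (A2), and fix the data law and $B$, with $\sigma>0$.*

*(a) If $\tau>0$, the sharpness settles at $\Lambda((\tau/\sigma)^{2/D})$. For every $K$, w.h.p. it remains $O(1)$ for $\eta^{-K}$ steps.*

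*(b) If $\tau=0$, then for $\eta^{-2}\ll n\ll\eta^{-2D}$, w.h.p.*

$$
\lambda(\theta_n)=(1+o(1))\,kh\Big(\frac{2\sigma^2\eta^2n}{\|v_*\|^2}\Big)^{1/(2k)} .
$$

*For every $S<\min(S_*,S_4)$, w.h.p. the sharpness exceeds $S/\eta$ within $O(\eta^{-2D})$ steps. If $S_*<S_4$, it settles at*

$$
\frac{S_*}{\eta}=\frac2\eta\cdot\frac{B}{B+B_c},
$$

*where $B_c$ depends on neither $B$ nor $\eta$.*

Together with Theorem 1(b), this shows that exactly balanced opposing signals are necessary and sufficient for sharpness of order $1/\eta$ within polynomially many steps.

**Corollary 4 (The outlier model).**

*(a) For pure outliers with $\mu=0$, put $\chi_1=(\beta^\top x)^2/h$, where $h=\beta^\top\Sigma\beta$. Theorem 3(b) applies with*

$$
B_c=\operatorname{Var}\chi_1+\frac{\alpha}{p(D-1)h}.
$$

*If $B_c>4\|\chi_1-1\|_{L^4}^2$, then $S_*<S_4$ for every batch size.*

*(b) For independent outliers with $\mu=0$, let $p\to0$ at any rate, with $pB$ and the law of $x$ fixed. The sharpness settles at the positive root of*

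$$
\frac{ph}{\alpha}\Big(\frac{\lambda}{kh}\Big)^{D}+\frac{\eta\lambda}{2}\Big(1+\frac{\alpha}{pB\,kh}\Big)=1 .
$$

*(c) For independent outliers with fixed $p$, $B$ and $\mu$, it settles at $\Lambda(z)$, where*

$$
z^D=\frac{p\,\beta^\top\Sigma\beta+\alpha\mu^2}{p\operatorname{tr}\Sigma+\alpha}.
$$

Part (b) contains (1). For $D=2$, $\Sigma=I$ and $\mu=0$, we have $\Lambda(z)=\max(\alpha z,\ z+\|\beta\|^2/z)$. With strong and sufficiently rare outliers, and $\|\beta\|>1$, training therefore has four phases. The sharpness falls to $\alpha\|b_0\|^2$, rises to $\alpha\|\beta\|$, falls to about $\sqrt\alpha\|\beta\|$, and rises to the root of (1). The original theorems describe the first two.

### 3.3 An Additional Finding: Loss Spikes Begin at the Fourth Moment

The linearized dynamics along the signal are stable in mean square when $S<2/m_2$. This holds for every $S<S_*$, but it does not ensure that the plateau is reached without a spike.

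**Theorem 5 (Loss spikes).** *In the setting of Theorem 3(b), suppose that $\vartheta>0$ and $S_4<S_*$. For any $S_-<S_4<S_+<S_*$, there is a $\delta_0>0$, independent of $\eta$, such that the following holds w.h.p. The excess loss is $o(1)$ from step $n_0$ until $S(\bar z(n))$ reaches $S_-$, and it exceeds $\delta_0$ before $S(\bar z(n))$ reaches $S_+$.*

This case occurs, for example, with Gaussian ordinary inputs and pure outliers of small enough $\alpha$.

## 4 Discussion and Future Work

We compare the closest results here; Appendix A covers the rest.

**Gradient flow and large steps.** Yoo et al. (2025) study the same architecture. They bound the limiting sharpness of gradient flow, assuming that it converges, and examine how discrete updates change the imbalance between layers. The limit in Theorem 1(a) is close to their result. Liu et al. (2025) prove sharpening and self-stabilization for clipped gradient descent on a two-input version of the outlier loss, with a large step size and a prescribed set of initializations. Our sharpening occurs at arbitrarily small step sizes, where full-batch descent never approaches instability.

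**Noise-driven drift.** Blanc et al. (2020) and Li et al. (2022) describe the drift of SGD along a manifold of minimizers. The limit theorem of the latter covers $O(\eta^{-2})$ steps in a compact region. Ziyin et al. (2023) show that noise selects a balance between layers, and the levels in Theorem 3(a) and Corollary 4(c) are instances of that law. Xu et al. (2026) show that anisotropic label noise can sharpen deep linear networks. The idea that noise can increase sharpness is thus not ours. What we add is the regime in which the balance law has no finite solution. It lasts $\eta^{-2D}$ steps, leaves every compact region, and ends at a level set by the discreteness of the updates.

**Limitations.** The SGD results are asymptotic in $\eta$, the networks have width one, and the second rise is slow. Exact balance is a special condition, and equation (3) quantifies the effect of departing from it. In the last phase, the leading curvature lies in the later layers and comes from ordinary points, whereas Rosenfeld and Risteski observe it in early layers and on the outliers. We do not treat the boundary case $S_*=S_4$ or the dynamics after a spike.

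## 5 Conclusion

Under gradient flow, an opposing signal acts like any large irrelevant feature and causes bounded sharpening. Under SGD, the conflict between the two groups sustains sharpening up to order $1/\eta$. Whether the same mechanism operates in wide nonlinear networks remains open.

## A Related Work

**Stability of SGD.** Wu et al. (2018) study mean-square linear stability, and Ma and Ying (2021) treat higher moments. Agarwala and Pennington (2024) and Andreyev and Beneventano (2024) propose stochastic versions of the edge of stability. A factor of the form $B/(B+B_c)$ appears in the step-size rule of McCandlish et al. (2018). Multiplicative noise is known to create power-law tails (Kesten, 1973; Gürbüzbalaban et al., 2021), and Gess and Heydecker (2026) study the resulting spikes by large deviations. Theorem 5 rests on this mechanism. The exponent four comes from comparing the tails with the duration of sharpening.

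**Techniques.** Conservation of the layer imbalance under gradient flow is standard (Du et al., 2018), and Marion and Chizat (2024) bound the sharpness reached by gradient flow in deep linear networks. Our averaging step uses the perturbed test function method (Kushner, 1984), with estimates that are uniform over $\eta\lesssim z\lesssim1$.

## B Proofs of Theoretical Results

The scalar weights receive identical updates, so they share a value $c$. A prime denotes the next iterate, and $\mathbb E_n$ is expectation over the current batch. The letters $a$ and $C$ denote positive constants independent of $\eta$. We write $O_n(Z)$ for a quantity bounded by $Z$ times a fixed polynomial in $\|A\|$, $\|\zeta\|$ and $|v_*^\top\zeta|/\tau$. By (A2), each conditional $L^m$ norm of such a quantity is $O(Z)$.

Put

$$
v=c^ku,\qquad e=v-v_*,\qquad g=Ae-\zeta,\qquad G=v^\top g,\qquad\Delta=\|u\|^2-c^2 .
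$$

The excess loss is $\frac12\|e\|_H^2$, where $\|e\|_H^2=e^\top He$. One step of SGD satisfies exactly

$$
u'=u-\eta c^kg,\qquad c'=c\Big(1-\frac{\eta G}{c^2}\Big),\qquad v'=\Big(1-\frac{\eta G}{c^2}\Big)^k(v-\eta c^{2k}g), \tag{5}
$$

$$
\Delta'-\Delta=\|u'-u\|^2-(c'-c)^2=\eta^2\big(c^{2k}\|g\|^2-G^2/c^2\big). \tag{6}
$$

Define the slow variable $z>0$ by $\|v_*\|^2z^{-k}-z=\Delta$. The number $c^2$ solves the same equation with $v$ in place of $v_*$. The logarithm of the root is $1/k$-Lipschitz in $\log\|v\|^2$, so for small $e$,

$$
c^2=z\,(1+O(\|e\|)). \tag{7}
$$

The Gauss–Newton part of the Hessian has the same nonzero eigenvalues as $H^{1/2}(c^{2k}I+kc^{-2}vv^\top)H^{1/2}$. The remaining part has entries $v^\top He/c^2$ and $c^{k-1}He$. Since $\Lambda(z)\ge kh/z$, for small $e$ and $z\le2z_0$ we get

$$
\lambda(\theta)=\Lambda(z)\,(1+O(\|e\|)). \tag{8}
$$

We will repeatedly combine Young's inequality with the following Taylor bound, valid for any Euclidean norm and $q\ge2$:

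$$
\|f+d\|^q\le\|f\|^q+q\|f\|^{q-2}\langle f,d\rangle+C_q\big(\|f\|^{q-2}\|d\|^2+\|d\|^q\big). \tag{9}
$$

**Lemma B.1.** *On any compact set of states with $c\ne0$, for $q\ge2$ and small $\eta$,*

$$
\mathbb E_n\|e'\|_H^q\le(1-a\eta)\|e\|_H^q+C\eta^{1+q/2}.
$$

*The last term can be dropped if $\zeta=0$.*

*Proof.* By (5), $e'=e-\eta(c^{2k}I+kc^{-2}vv^\top)g+O_n(\eta^2\|g\|^2)$. The matrix is uniformly positive definite, and $\mathbb E_ng=He$. So (9) gives the bound $(1-a\eta)\|e\|_H^q+C(\eta^2\|e\|_H^{q-2}+\eta^q)$, and Young's inequality finishes the proof. If $\zeta=0$, then $g=O_n(\|e\|)$ and all error terms are $O(\eta^2\|e\|^q)$. ∎

### B.1 Proof of Theorem 1

**(a)** The flow conserves $\Delta=0$, so $c=\|u\|$. In the time variable $dt'=c^kdt$,

$$
\frac{du}{dt'}=H(v_*-\|u\|^ku),\qquad \frac{dL}{dt'}\le-\|u\|^k\|He\|^2 .
$$

The orbit is therefore bounded. It avoids the origin, because $dw/dt'\ge-\alpha\|u\|^kw$ keeps $w$ positive. The origin is not an equilibrium of this equation, so LaSalle's principle gives $v\to v_*$. Hence $c$ is bounded above and below, and the flow also converges in the original time, with $c^2\to z_0$.

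Let $\mu=0$. The matrix defining $\Lambda(z_0)$ has two blocks. One equals $\alpha z_0^k$, and the other is at most $Dz_0^k\Sigma$. This gives the limiting sharpness. At initialization, $\partial_w^2L=\alpha$.

For $t\le\alpha^{-1/2}$ we have $|w|\le1$ and $b=b_0+O(t)$, uniformly in $\alpha$. Thus $c$ is bounded below, and $\dot w=-\alpha c^{2k}w$ gives $w(\alpha^{-1/2})\le e^{-a\sqrt\alpha}$. Finally, $\lambda=\alpha(c^{2k}+O(|w|))+O(1)$ and $c^2=\|b\|^2+w^2$.

**(b)** Let $\mathcal K$ be a compact neighborhood of the closure of the flow's orbit on which $c>0$. By the inequalities of Doob and Grönwall, w.h.p. SGD stays within $o(1)$ of the flow for $n\le t_0/\eta$, for each fixed $t_0$.

Given a small $\delta$, choose $t_0$ so that the flow has $\|e\|_H\le\delta$ from then on. Continue SGD until $\|e\|_H^2>\delta$, or $|\Delta|>\delta$, or a step has length greater than $\delta$. Before this time it is within $O(\sqrt\delta)$ of the limit of the flow.

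By Lemma B.1 with $q=2$ and the supermartingale maximal inequality, the first event occurs by step $n_0$ with probability $O(\delta)+o(1)$. The expected sum of squared step lengths is $O(n_0\eta^2)=o(1)$. By (6), the other two events therefore have probability $o(1)$. Since $\delta$ is arbitrary, the claim follows.

If $\zeta=0$, the stopped process $\|e\|_H^2$ is a supermartingale that contracts by $1-a\eta$ at each step before stopping. The expected sum of all squared step lengths is then $O(\eta)$, and the argument works on an infinite horizon. Full-batch descent is the case $A=H$, $\zeta=0$. ∎

### B.2 Proof of Theorem 2

For later use, we carry out Steps 1–5 under the hypothesis

$$
\mathbb E|1-S\chi|^q\le1-aS\qquad\text{for }S=S(\bar z(n)),\ n\le N, \tag{$C_q$}
$$

with any fixed $q\in[3,5]$. By Jensen's inequality, this keeps $1-m_2S/2$ bounded away from zero. In particular $S<2$.

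**Step 1: The predicted curve.** The function $F$ is nondecreasing in $z$, and it can be rewritten as

$$
F(z)=\sigma^2\,\frac{1-(\tau/\sigma)^2z^{-D}-S(z)/S_*}{1-m_2S(z)/2}. \tag{10}
$$

Since $\tau\le\|v_*\|\sigma$, we have $a\eta\le z_*\le z_0+C\eta$. So $\bar z$ either decreases or stays within $O(\eta)$ of $z_0$. In both cases $\tau^2\le\sigma^2\bar z^D$. Define

$$
\Theta(z)=\int_z^{3z_0}\big(k\|v_*\|^2t^{-2k-1}+t^{-k}\big)\,dt .
$$

Then $d\Theta=z^{-k}d\Delta$, and $\Theta\asymp z\,|d\Theta/dz|\asymp z^{-2k}$ for $z\le2z_0$. Write $\bar\Theta_n=\Theta(\bar z(n))$ and $\bar\epsilon_n=\eta\bar z(n)^k$. Equation (2) becomes $d\bar\Theta/dn=\eta^2F(\bar z)$, and $\bar\Theta_n\asymp\eta^2/\bar\epsilon_n^2$.

While $\bar z\ge2z_*$, (10) gives $F\ge\sigma^2/2$, so $\bar\Theta_n\ge a(1+\eta^2n)$. At all other times $\bar\epsilon_n^2\le C/N_*$. Therefore

$$
\bar\epsilon_n\le C\eta,\qquad\sum_{n\le N}\bar\epsilon_n^2\le C\log(1/\eta). \tag{11}
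$$

**Step 2: One-step expansions.** Fix a small $\iota>0$. We condition each batch on $\|A\|$, $\|\zeta\|$ and $|v_*^\top\zeta|/\tau$ being at most $\eta^{-\iota}$. By (A2), this changes the law of polynomially many steps by $o(1)$ in total variation. It changes each moment by less than any power of $\eta$, which the error terms below absorb. Every $O_n(Z)$ is now surely at most $\eta^{-C\iota}Z$.

Fix a small $\delta>0$. Let $\mathcal T$ be the first $n\ge n_0$ at which

$$
\|e_n\|>\delta,\qquad\text{or}\qquad|z_n/\bar z(n)-1|>\delta,\qquad\text{or}\qquad n>N.
$$

Set $\mathcal T=n_0$ if SGD has left $\mathcal K$ by step $n_0$, which has probability $o(1)$. All one-step estimates below are for $n_0\le n<\mathcal T$, and their constants do not depend on $\delta$. Put

$$
s=\frac\eta z,\quad\epsilon=\eta z^k,\quad S=khs,\quad\rho=\frac{v_*^\top He}{h},\quad X=\frac{h\rho}{\sqrt\epsilon},\quad Y=\frac{Pu}{\sqrt\eta},\quad M=1+|X|+\|Y\| .
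$$

We have $s\le C$, $\epsilon=sz^D\le Cs$ and $e=\rho v_*+c^k\sqrt\eta\,Y$. A step changes $u$ by $o(\|u\|)$, so by induction $v_*^\top Hu>0$ and $c^k>0$. By (7),

$$
e=\sqrt\epsilon\,(Xv_*/h+Y)+O(\epsilon M^2),\qquad\sqrt\epsilon M\le C\delta .
$$

We use the last inequality freely. For small $\delta$, $(C_q)$ also holds at the actual value of $S$, with a smaller $a$, because its left side is Lipschitz in $S$.

Let $\omega=v_*^\top\zeta/z^{D/2}$. It is centered, and it is $O_n(1)$ by Step 1. Define

$$
U=\chi X-\xi^\top Y-\omega/\sqrt s,\qquad\text{so that}\quad\mathbb E_nU=X,\quad\sqrt s\,U=O_n(M).
$$

Expanding $G=(v_*+e)^\top(Ae-\zeta)$ gives

$$
\begin{aligned}
G&=h\chi\rho-c^k\sqrt\eta\,\xi^\top Y-(1+\rho)v_*^\top\zeta+e^\top Ae\\
&=\sqrt\epsilon\,\big(U-\rho\omega/\sqrt s\big)+O_n(\epsilon M^2).
\end{aligned}
$$

Also $g=-\zeta+O_n(\sqrt\epsilon M)$. Substituting into (6) yields

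$$
z'/z=1+O_n(\epsilon^2M^2),\qquad\Theta(z')-\Theta(z)=\eta^2\big(\|\zeta\|^2-sU^2+O_n(\sqrt\epsilon M^3)\big). \tag{12}
$$

In particular, $z'/z=1+o(1)$ surely.

Next, $\eta G/c^2=O_n(\sqrt{s\epsilon}\,M)$. By (5), $e'=O_n(\sqrt\epsilon M)$ and

$$
h\rho'=h\rho-kh(1+\rho)\frac{\eta G}{c^2}-\eta c^{2k}v_*^\top Hg+O_n(s\epsilon M^2).
$$

Divide by $\sqrt{\epsilon'}$ and use (7) and (12). The result is $X-SU$ plus three terms: $\sqrt\epsilon\,v_*^\top H\zeta$; the variable $\omega$ times a batch-independent coefficient of size $O(\sqrt{s\epsilon}M)$; and a remainder $O_n(\epsilon M+s\sqrt\epsilon M^2)$. The first two are centered. Thus

$$
X'=X-SU+\mathcal E,\qquad\mathcal E=O_n(\sqrt\epsilon+\sqrt{s\epsilon}\,M^2),\qquad\mathbb E_n\mathcal E=O(\epsilon M+s\sqrt\epsilon M^2). \tag{13}
$$

Finally, $Y'=Y-\sqrt\eta\,c^kPg$. With $j=PHv_*/h$, this gives

$$
Y'=Y+\sqrt\epsilon P\zeta+O_n(\epsilon M),\qquad\mathbb E_nY'=Y-\epsilon(JY+Xj)+O(\epsilon^{3/2}M^2). \tag{14}
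$$

**Step 3: Moments.** We claim that

$$
\sup_{n\ge n_0}\mathbb E[M_n^q;\,n<\mathcal T]\le C. \tag{15}
$$

Fix a small constant $z_1$. Lemma B.1 on $\mathcal K$ gives $\mathbb E[\|e_{n_0}\|^q;n_0<\mathcal T]\le C\eta^{q/2}$. The same lemma propagates this bound until $\bar z$ first falls below $z_1$. Up to that time $\epsilon\asymp\eta$, so (15) holds.

For later times, put $\varrho=z_1^D+\delta$. The constants in the next two inequalities do not depend on $z_1$. By (13), $X'=(1-S\chi)X+W$, where

$$
W=O_n(\sqrt s\,V),\qquad\mathbb E_nW=O(sV),\qquad V=1+\|Y\|+\varrho|X|.
$$

Apply (9) with $f=(1-S\chi)X$. Since $|f|^{q-2}f=|X|^{q-2}X(1+O_n(s))$, the linear term has expectation $O(s|X|^{q-1}V)$. Hence $(C_q)$ and Young's inequality give

$$
\mathbb E_n|X'|^q\le(1-as)|X|^q+CsV^q. \tag{16}
$$

To remove $X$ from the drift of $Y$, set $\tilde Y=Y-(\epsilon/S)Xj$, and note that $\epsilon/S=z^D/(kh)$. Equations (12)–(14) give

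$$
\mathbb E_n\tilde Y'=\tilde Y-\epsilon J\tilde Y+O(\epsilon\varrho M),\qquad\tilde Y'-\tilde Y=O_n\big(\sqrt\epsilon\,(1+\varrho M)\big).
$$

As $J$ is positive definite, (9) yields

$$
\mathbb E_n\|\tilde Y'\|_H^q\le(1-a\epsilon)\|\tilde Y\|_H^q+C\epsilon(1+\varrho M)^q. \tag{17}
$$

Let $\mathsf x_n=\mathbb E[|X_n|^q;n<\mathcal T]$, $\mathsf y_n=\mathbb E[\|\tilde Y_n\|_H^q;n<\mathcal T]$ and $\bar s_n=\eta/\bar z(n)$. For small $\varrho$, (16) and (17) imply

$$
\begin{aligned}
\mathsf x_{n+1}&\le(1-a\bar s_n)\mathsf x_n+C\bar s_n(1+\mathsf y_n),\\
\mathsf y_{n+1}&\le(1-a\bar\epsilon_n)\mathsf y_n+C\bar\epsilon_n(1+\varrho^q\mathsf x_n).
\end{aligned}
$$

If $\varrho$ is small enough, these inequalities preserve the rectangle $\{\mathsf y\le K,\ \mathsf x\le2CK/a\}$ for every large $K$. This proves (15).

**Step 4: Averaging.** For a function $\phi$ of the state, write $\phi\equiv0$ if there is a function $\Phi$, called a corrector, with

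$$
\phi=\mathbb E_n\Phi'-\Phi+O(\sqrt\epsilon M^3),\qquad|\Phi|\le CM^2/\epsilon,\qquad\Phi'-\Phi=O_n(M/\sqrt\epsilon).
$$

This relation is linear. It is also preserved under multiplication by any $\psi(z)$ for which $\psi$ and $z\,d\psi/dz$ are bounded. Indeed, by (12), the extra error is $O_n(\epsilon M^4)$, which is both $O_n(\sqrt\epsilon M^3)$ and $O_n(M/\sqrt\epsilon)$.

Apply (12)–(14) to the correctors $X/\sqrt s$, $XY$ and $X^2$. They give, respectively,

$$
\sqrt s\,X\equiv0,\qquad sXY\equiv0,\qquad sX^2\equiv\tfrac S2\,\mathbb E_n[sU^2]. \tag{18}
$$

The correctors $Y/\epsilon$ and $YY^\top/\epsilon$ give

$$
JY+Xj\equiv0,\qquad(JY+Xj)Y^\top+Y(JY+Xj)^\top\equiv\mathbb E[P\zeta\zeta^\top P^\top].
$$

Multiply these by $\sqrt s$ and $s$, respectively, and remove the terms containing $X$ by (18). Inverting $J$ and its Lyapunov operator on the range of $P$, we obtain

$$
\sqrt s\,Y\equiv0,\qquad sYY^\top\equiv s\Gamma. \tag{19}
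$$

Now expand

$$
\begin{aligned}
\mathbb E_n[sU^2]={}&m_2sX^2+s\,\mathbb E_n(\xi^\top Y)^2+\tau^2z^{-D}\\
&-2sX\,\mathbb E[\chi\xi]^\top Y-2\sqrt s\,X\,\mathbb E_n[\chi\omega]+2\sqrt s\,\mathbb E_n[\omega\xi]^\top Y .
\end{aligned}
$$

By (18) and (19), the second line is $\equiv0$, and

$$
(1-m_2S/2)\,\mathbb E_n[sU^2]\equiv s\vartheta+\tau^2z^{-D}.
$$

Consequently,

$$
\mathbb E_n\big[\|\zeta\|^2-sU^2\big]\equiv F(z). \tag{20}
$$

**Step 5: Tracking the slow variable.** By (12) and (20), for $n<\mathcal T$,

$$
\Theta(z_n)=\Theta(z_{n_0})+\eta^2\sum_{i=n_0}^{n-1}F(z_i)+R_n .
$$

Recall that $\bar\Theta_n\asymp\eta^2/\bar\epsilon_n^2$ is either nondecreasing or constant up to a factor $1+o(1)$. The remainder $R_n$ has three parts.

1. The term $\eta^2(\Phi_n-\Phi_{n_0})$ is at most $C\delta^2\bar\Theta_n$ in absolute value, because $\epsilon M^2\le C\delta^2$.
2. There is a sum of errors $O(\eta^2\sqrt{\epsilon_i}M_i^3)$. By (15) and (11), its largest ratio to $\bar\Theta_n$ has expectation at most $C\sum_i\bar\epsilon_i^{5/2}=o(1)$.
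3. There is a martingale, stopped at $\mathcal T$, with increments $d_i=O_i(\eta^2M_i/\sqrt{\epsilon_i})$. We have $\sum_i\mathbb Ed_i^2/\bar\Theta_i^2\le C\sum_i\bar\epsilon_i^3=o(1)$. By the Hájek–Rényi maximal inequality, its largest ratio to $\bar\Theta_n$ is w.h.p. $o(1)$.

So w.h.p. $|R_n|\le C\delta^2\bar\Theta_n$ for all $n<\mathcal T$, with $C$ independent of $\delta$.

The sequence $\bar\Theta_n$ obeys the same recursion with remainder $O(\eta^2)$, since $F(\bar z(n))$ is bounded and monotone. Moreover, $\Theta(z_{n_0})-\bar\Theta_{n_0}=o(1)$ w.h.p., by Theorem 1(b).

Suppose that $\Theta(z_n)>\bar\Theta_n$. Let $l$ be the last earlier step at which this fails, or $n_0$ if there is none. For $l<i<n$ we have $z_i<\bar z(i)$, and hence $F(z_i)\le F(\bar z(i))$. Therefore

$$
\Theta(z_n)-\bar\Theta_n\le|R_n|+|R_l|+o(1).
$$

The opposite sign is symmetric. Thus $|z_n/\bar z(n)-1|\le C\delta^2$ for $n<\mathcal T$, and one further step adds $o(1)$. For small $\delta$, w.h.p. the condition on $z$ is not the one that triggers $\mathcal T$.

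**Step 6: Conclusion.** For $q\in[3,5]$, we have $\big|\partial_q|t|^q\big|\le C|1-t|(1+|t|)^5$. Hence (4) and (A2) imply $(C_q)$ for some fixed $q>4$. Since $e'=O_n(\sqrt\epsilon M)$, (15) and (11) give

$$
\sum_n\mathbb P\big(n<\mathcal T,\ \|e_{n+1}\|>\delta\big)\le C\delta^{-q}\sum_{n\le N}\bar\epsilon_n^{q/2}\le C\delta^{-q}\eta^{q/2-2}\log(1/\eta)\to0 .
$$

Thus $\mathcal T>N$ w.h.p. Since $\delta$ is arbitrarily small, (8) completes the proof. ∎

### B.3 Proof of Theorem 3

While $\bar z\ge(1+\delta)z_*$, (10) gives $F\ge\sigma^2\delta/(1+\delta)$. As $\Theta(z_*)\le Cz_*^{-2k}$, the curve comes within a factor $1+\delta$ of $z_*$ after $O(N_*/\delta)$ steps. So whenever (4) holds along the whole curve, the sharpness settles at $\Lambda(z_*)$.

**(a)** Here $z_*\to(\tau/\sigma)^{2/D}$ and $S=O(\eta)$. Condition (4) holds because $\mathbb E(1-S\chi)^4=1-4S+O(S^2)$.

To extend the horizon, fix a small $\delta_1$ and start at a time $TN_*$ when w.h.p. $|z-z_*|\le\delta_1$. Stop when $|z-z_*|>2\delta_1$ or $\|e\|>\delta$, where $\delta\ll\delta_1$. Lemma B.1 with large $q$ and a union bound exclude the second event for $\eta^{-K}$ steps.

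By (6), the drift of $\Delta$ is $\eta^2(\sigma^2z^k-\tau^2/z+O(\delta))$. When $\delta_1\le|z-z_*|\le2\delta_1$, this drift is restoring and has size at least $a\eta^2$. After the truncation in Step 2, the increments are at most $\eta^{2-C\iota}$. By Azuma's inequality, an outward crossing of this band between two given steps has probability at most $e^{-1/\eta}$. A union bound and (8) finish the proof.

**(b)** Here $S(z_*)=S_*$ and $N_*\asymp\eta^{-2D}$. By convexity, (4) holds as long as $S$ stays below a fixed number smaller than $S_4$. Since $\eta\Lambda(z)=S(z)+O(\eta)$, the claims about reaching $S/\eta$ and about settling follow from Theorem 2.

For $\eta^{-2}\ll n\ll\eta^{-2D}$, the bound $F\le\sigma^2$ gives $\bar z(n)\gg\eta$. Hence $F\sim\sigma^2$ up to step $n$, and $\bar\Theta_n\sim\sigma^2\eta^2n$. Since $\Theta(z)\sim\frac12\|v_*\|^2z^{-2k}$ as $z\to0$, this is the stated power law.

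Finally, each of $m_2-1$, $\sigma^2$, $\Gamma$ and $\mathbb E\xi\xi^\top$ is proportional to $1/B$. Hence $2/S_*=1+B_c/B$, with $B_c$ independent of $B$. ∎

### B.4 Proof of Corollary 4

**(a)** Only the $w$-coordinate of $\zeta$ is nonzero, so $\tau=0$ and $\sigma^2=\alpha^2/(pB)$. In that direction $J$ acts as $\alpha$, and $\xi$ agrees with $\zeta$. Therefore $\vartheta=\sigma^4/(2\alpha)$, which gives $B_c$.

If $V$ and $W$ are independent and $\mathbb EW=0$, expanding the fourth power gives $\|V+W\|_{L^4}^2\le\|V\|_{L^4}^2+4\|W\|_{L^4}^2$. Applying this once per sample yields

$$
\|1-S\chi\|_{L^4}^2\le(1-S)^2+\frac{4S^2}{B}\|\chi_1-1\|_{L^4}^2. \tag{21}
$$

Since $(1-S_*)^2=1-S_*^2B_c/B$, the stated condition makes the right side smaller than one at $S=S_*$.

**(c)** The residual is $r=|x_o|-\mu x_o$, and $x_o^2=\alpha/p$ whenever $r\ne0$. Independence gives

$$
\mathbb E\zeta\zeta^\top=\frac{\mathbb Er^2}{B}\operatorname{diag}(\Sigma,\alpha/p).
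$$

The ratio $\tau^2/\sigma^2$ is therefore as stated, and Theorem 3(a) applies.

**(b)** Put $\nu=pB$. With sums running over the outliers in the batch,

$$
\zeta=\Big(\frac{\sqrt{\alpha p}}{\nu}\sum x_i,\ \frac\alpha\nu\sum\operatorname{sign}x_{o,i}\Big).
$$

The number of outliers has bounded moments, and the last row of $A$ is a sum of the same kind. As $\tau^2=\alpha ph/\nu$, (A2) holds.

As $p\to0$, we have $m_2\to1$, $\sigma^2\to\alpha^2/\nu$, $\vartheta/\sigma^2\to\alpha/(2\nu)$ and $\tau^2/\sigma^2\sim ph/\alpha$. Thus $S_*\to2/(1+\alpha/(\nu kh))<2$. Since $B\to\infty$, (21) gives (4) along the whole curve. Finally $z_*\to0$, so $\Lambda(z_*)\sim kh/z_*$. Substituting $z=kh/\lambda$ in (3) gives the claim. ∎

### B.5 Proof of Theorem 5

The statement about $S_-$ follows from Theorem 2. To find the spike, we construct a function whose positive drift cannot be sustained while $e$ stays small.

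**Choice of parameters.** The variable $|1-S_4\chi|$ is not constant, since otherwise $S_4=2/m_2\ge S_*$. In particular, $\chi$ is not constant, and $\mathbb E|1-S_4\chi|^{7/2}<1$. Choose $S_4<S_1<S_2<S_+$ with $\mathbb E|1-S_2\chi|^{7/2}<1$. Then choose $m\in(2,4)$ and $\gamma>1$ such that $\|1-S\chi\|_{L^m}\ge\gamma$ on a neighborhood of $[S_1,S_2]$.

Let $N_1$ and $N$ be the steps at which $S(\bar z)$ reaches $S_1$ and $S_2$. By convexity $(C_{7/2})$ holds, so Steps 1–5 apply. Between $N_1$ and $\mathcal T$ we have $s\asymp1$ and $\epsilon\asymp\epsilon_0:=\eta^D$. Also $N-N_1\asymp\epsilon_0^{-2}$.

Let $\mathcal T'$ be the minimum of $\mathcal T$ and the first $n\ge N_1$ with $\|\tilde Y_n\|_H>\epsilon_0^{-3/10}$. Summing (17) and using (15) gives

$$
\mathbb E\big[\|\tilde Y_{\mathcal T'}\|_H^{7/2};\,N_1<\mathcal T\big]\le C/\epsilon_0 .
$$

Hence $\mathbb P(\mathcal T'<\mathcal T)\le C\epsilon_0^{1/20}$. For $N_1\le n<\mathcal T'$, we have $\|Y_n\|\le C\epsilon_0^{-3/10}$.

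**A frozen chain.** For fixed $(X,Y,S)$, define a chain driven by independent batches:

$$
Z_0=X,\qquad Z_i=(1-S\chi^{(i)})Z_{i-1}+S\,Y^\top\xi^{(i)}.
$$

Put $Q=Y^\top\mathbb E[\xi\xi^\top]Y$, and let $\operatorname{sd}$ denote standard deviation. Resampling the first $i$ batches and subtracting the two chains shows that $\|Z_\ell\|_{L^m}\ge\frac12\gamma^{\ell-i}\operatorname{sd}(Z_i)$. Moreover,

$$
\operatorname{sd}(Z_1)=S\operatorname{sd}(\chi X-\xi^\top Y),\qquad\operatorname{sd}(Z_2)\ge S\operatorname{sd}\big((1-S)\chi X-\xi^\top Y\big),
$$

where the second bound follows by conditioning on the second batch. Since $\operatorname{sd}(\chi)>0$, the triangle inequality gives $\operatorname{sd}(Z_1)+\operatorname{sd}(Z_2)\ge a(|X|+\sqrt Q)$. We may therefore fix $\ell$ so that

$$
\mathbb E|Z_\ell|^m\ge2|X|^m+Q^{m/2}.
$$

**The test function.** Let $\Psi(X,Y,S)=\sum_{i<\ell}\mathbb E|Z_i|^m$. Under the frozen chain, its drift is $\mathbb E|Z_\ell|^m-|X|^m$. Both $\Psi$ and $\partial_S\Psi$ are $O(M^m)$, and its derivatives in $X$ and $Y$ are $O(M^{m-1})$. Since $\omega=0$, equations (12)–(14) show that under SGD

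$$
\mathbb E_n\Psi'-\Psi\ge|X|^m+Q^{m/2}-C\sqrt\epsilon\,M^{m+1}.
$$

For $N_1\le n<\mathcal T'$, the error term is at most $C\delta|X|^m+C\epsilon_0^{1/20}M^{7/2}$. Fix $\delta$ with $C\delta\le1$.

By convexity, $Q^{m/2}\ge\vartheta^{m/2}+C_1(Q-\vartheta)$ for a constant $C_1$. By (19), $Q-\vartheta\equiv0$. Its corrector $\Phi$ is a bounded combination of $YY^\top/\epsilon$ and $XY$, so $|\Phi|\le C\epsilon_0^{-8/5}$. Therefore $\Psi-C_1\Phi$ has drift at least

$$
\vartheta^{m/2}-C\epsilon_0^{1/20}M^{7/2}.
$$

On $\{N_1<\mathcal T'\}$, its absolute value from step $N_1$ through step $\mathcal T'$ is at most $\eta^{-C\iota}(\epsilon_0^{-m/2}+\epsilon_0^{-8/5})$. Since $m<4$, this is $o(\epsilon_0^{-2})$ for small $\iota$. Optional stopping and (15) now give

$$
\vartheta^{m/2}\,\mathbb E(\mathcal T'-N_1)_+=o(\epsilon_0^{-2})=o(N-N_1).
$$

Thus w.h.p. $\mathcal T=\mathcal T'\le N$. By Step 5, the stop is w.h.p. caused by $\|e_{\mathcal T}\|>\delta$. At that step the excess loss exceeds $\delta_0=\frac12\lambda_{\min}(H)\delta^2$. ∎
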